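\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dC}{\mathbb C}
\newcommand{\dS}{\mathbb S}
\newcommand{\dK}{\mathbb K}
\newcommand{\dT}{\mathbb T}
\newcommand{\dU}{\mathbb U}
\newcommand{\dV}{\mathbb V}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bJ}{\mathbf J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\sZ}{\mathscr Z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
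\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{tagged}[1]{\par\medskip\noindent{\bf #1}\ }{\par\medskip}

\begin{document}

\title{\bf Rigidity of the Static Problem for Turnpikes of\\
Stochastic Linear-Convex Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Sun, Wang and Yong showed that the turnpike of a stochastic linear-quadratic problem solves a
static problem in which the drift is a constraint and the diffusion is penalized in the objective.
This paper asks which other costs admit such a static problem. The state equation is linear and
$L^2$-stabilizable, the running cost is $C^4$ with a bounded, uniformly positive Hessian, and the
penalty is any continuous function that does not depend on the inhomogeneous data. We prove that
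the static problem gives the turnpike of the state, the control and the adjoint process if and only
if the cost is a quadratic function plus a function of $u-\Theta x$, where $\Theta$ is the optimal
gain of the quadratic part. If only the state and the control are required, functions of the drift
can also appear. We classify these costs under a rank condition. The condition holds for additive
noise, where the result is a converse of the certainty equivalence principle for steady states.
Finally, for each nonquadratic cost and each stabilizable drift, no penalty locates the turnpike
unless the diffusion matrices lie in a null set. The classifications rest on Liouville theorems for
degenerate equations of Monge--Amp\`ere type.

\medskip
\noindent{\bf Keywords.} Turnpike property, stochastic optimal control, static optimization,
convex cost, certainty equivalence, Riccati equation, Liouville theorem.

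\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N10, 49N45, 35B53.

\section{Introduction}

Let $W$ be a one-dimensional standard Brownian motion, and let $\mathscr U[0,T]$ consist of the
square-integrable $\R^m$-valued processes on $[0,T]$ that are progressively measurable for its
augmented filtration. We study the state equation
\begin{equation}\label{state}
dX(t)=[AX(t)+Bu(t)+b]dt+[CX(t)+Du(t)+\sigma]dW(t)
\end{equation}
in $\R^n$, with constant coefficients and $n,m\ge1$, together with the cost functional
\[
J_T(x;u(\cdot))=\E\int_0^T\big[f(X(t),u(t))+\la q,X(t)\ra+\la r,u(t)\ra\big]dt,\qquad X(0)=x .
\]
The function $f$ is convex. We refer to the vectors $b,\sigma,q,r$ as the {\it inhomogeneous data}.

\begin{tagged}{Problem (SLC)$_T$.}
Given $x\in\R^n$, minimize $J_T(x;u(\cdot))$ over $\mathscr U[0,T]$.
\end{tagged}

Suppose first that $f$ is a positive definite quadratic form and that the system is
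$L^2$-stabilizable. Sun, Wang and Yong \cite{SWY} proved that, away from the ends of $[0,T]$, the
mean of the optimal pair is exponentially close to a point $(x^*,u^*)$, the {\it turnpike}. They also
found the problem that determines this point. It has the following form.

\begin{tagged}{Problem (O)$_\psi$.}
Minimize
\[
f(x,u)+\la q,x\ra+\la r,u\ra+\psi(Cx+Du+\sigma)\qquad\text{subject to}\quad Ax+Bu+b=0 .
\]
\end{tagged}

\noindent
Their penalty is $\psi(s)=\frac12\la Ps,s\ra$, where $P$ solves an algebraic Riccati equation (ARE,
for short). It does not depend on the inhomogeneous data. The Lagrange multiplier of the constraint
is the turnpike of the adjoint process, and the optimal value is the long-run average cost
\cite[Theorems 5.1 and 5.5]{SWY}. In their concluding section they suggest that moving the diffusion
into the objective should also matter for more general stochastic problems. This leads to the
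question of the present paper:
\begin{center}
{\it For which costs $f$ is there a penalty $\psi$ that makes Problem {\rm(O)}$_\psi$ correct\\
for all inhomogeneous data?}
\end{center}

Without noise, the static problem has the same form for quadratic and nonquadratic costs; see
\cite{PZ,TZ}, and \cite{SunYuan} for the linear-convex case. The stochastic result of \cite{SWY} has
been extended to mean-field models \cite{SY-MF,BJ}, periodic coefficients \cite{SY-per}, regime
switching \cite{MWY} and exploratory control with indefinite weights \cite{HLWX}. In \cite{JJSY} the
point $(x^*,u^*)$ is related to the ergodic cell problem. These works stay within linear-quadratic
structure. For more general costs, stochastic turnpikes have been described by stationary laws or
processes \cite{Conforti,SBFG}, with no finite-dimensional static problem.

When $C=0$ and $D=0$ the penalty is a constant, and the question is whether noise leaves the optimal
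steady state unchanged in the mean. For quadratic costs it does, by the certainty equivalence
principle of Simon \cite{Simon} and Theil \cite{Theil}. For smooth costs certainty equivalence holds
to first order in the noise \cite{Malinvaud}, and economists know well that third derivatives produce
a shift at the next order \cite{Kimball,CRW}. We are not aware of an earlier description of all the
costs for which the steady state does not shift, or of any answer to the question above for
multiplicative noise.

We assume that the system is $L^2$-stabilizable and that $f$ is $C^4$ with a bounded, uniformly
positive Hessian. Below, $f_0$ is a quadratic polynomial with positive definite Hessian, and $\Theta$
is the gain given by its ARE. The results are as follows.

\begin{enumerate}
\item[(i)] Some penalty gives the correct turnpike and multiplier if and only if some penalty gives
the correct value, and this happens if and only if
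\begin{equation}\label{form1}
f(x,u)=f_0(x,u)+h(u-\Theta x)
\end{equation}
(Theorem \ref{thm:full}). The penalty can then be taken quadratic.

\item[(ii)] Suppose that the row spaces of $(A,B)$ and $(C,D)$ meet only at $0$, as they do for
additive noise. Then some penalty gives the correct pair $(x^*,u^*)$ if and only if
\begin{equation}\label{form2}
f(x,u)=f_0(x,u)+h\big(\pi(u-\Theta x)\big)+\kappa(Ax+Bu),
\end{equation}
where $\pi$ is a projection, orthogonal for the control weight in the ARE, and $\kappa$ is constant
along the directions that the closed-loop system reaches from the ranges of $B\pi$, $C$ and $D$
(Theorem \ref{thm:loc}).

\item[(iii)] With no condition on the row spaces, if $f$ is not quadratic and $(A,B)$ is fixed, then
for almost every $(C,D)$ no penalty gives the correct pair $(x^*,u^*)$ (Theorem \ref{thm:ae}).
\end{enumerate}

The proofs study the solution $P_z$ of the ARE whose weight is the Hessian of $f$ at $z=(x,u)$. A
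correct penalty forces $P_zs$ to be independent of $z$ for certain vectors $s$. At each frequency this
condition is a homogeneous complex Monge--Amp\`ere equation for $f$, up to a quadratic term. Its
leaves are planes, on which the second derivatives of $f$ are bounded and subharmonic, hence constant.
Result (ii) needs a second Liouville theorem, which we obtain from a partial Legendre transform and
the Choquet--Deny theorem \cite{CD}. The passage from the ARE to the frequency domain is classical
\cite{Willems}, as is the use of partial Legendre transforms for Monge--Amp\`ere equations.
Monge--Amp\`ere foliations are due to Bedford and Kalka \cite{BK}, and Burns \cite{Burns} used
parabolic leaves to prove rigidity.

Section \ref{sec:pre} fixes notation and introduces stationary pairs. Section \ref{sec:static}
identifies the turnpike for a convex cost and reduces the question to a functional equation. Section
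\ref{sec:liouville} contains the first Liouville theorem. The main results are stated and proved in
Section \ref{sec:main}, and Section \ref{sec:end} records what remains open.

\section{Preliminaries}\label{sec:pre}

We write $\dS^k$ and $\dS^k_+$ for the symmetric and the positive definite $k\times k$ matrices, and
\[
z=(x,u),\qquad \ell=(q,r),\qquad \bA=(A,B),\qquad \bC=(C,D),\qquad \bJ=(I_n,0).
\]
The letters $K,c$ denote positive constants that may change from line to line. A matrix $\Theta$ is
a {\it stabilizer} of $[A,C;B,D]$ if $\cA=A+B\Theta$ and $\cC=C+D\Theta$ satisfy
\begin{equation}\label{lyap}
\Sigma\cA+\cA^\top\Sigma+\cC^\top\Sigma\cC=-2I_n\quad\text{for some }\Sigma\in\dS^n_+ .
\end{equation}
It is enough that the left side be negative definite for some $\Sigma\in\dS^n_+$, and this is
equivalent to $L^2$-stability of the closed loop \cite{AZ,SY-book}. The matrix $\cA$ is then Hurwitz,
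so $\bA$ has rank $n$. Our hypotheses are the following.

\begin{tagged}{(H1)} The system $[A,C;B,D]$ has a stabilizer.\end{tagged}
\begin{tagged}{(H2)} $f\in C^4(\R^{n+m})$, and $\alpha I\le\nabla^2f\le\beta I$ for some
$0<\alpha\le\beta$.\end{tagged}

For $P\in\dS^n$ put
\[
\cH(P)=\bJ^\top P\bA+\bA^\top P\bJ+\bC^\top P\bC .
\]
For $M\in\dS^{n+m}_+$ and $P\in\dS^n_+$, the lower right $m\times m$ block of $M+\cH(P)$ is positive
definite. The ARE with weight $M$ says that the Schur complement of this block vanishes, that is,
$\rank(M+\cH(P))=m$.

\begin{lemma}\label{lem:are}
Let $M\in\dS^{n+m}_+$. The ARE has a solution $P\in\dS^n_+$ if and only if {\rm(H1)} holds. The
solution $P=P[M]$ is then unique, it is real analytic in $(M,C,D)$, and
\begin{equation}\label{are}
M+\cH(P)=N^\top\cR N,\qquad N=(-\Theta,I_m),
\end{equation}
where $\cR=\cR[M]\in\dS^m_+$ and $\Theta=\Theta[M]$ is a stabilizer.
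\end{lemma}

\begin{proof}
Existence and uniqueness under (H1) are known; see \cite{AZ,SY-book} or
\cite[Proposition 3.5]{SWY}. Any solution $P\in\dS^n_+$ gives a factorization \eqref{are}. Restricting
it to the graph of $\Theta$ gives $P\cA+\cA^\top P+\cC^\top P\cC<0$, so $\Theta$ is a stabilizer. The
derivative of the ARE with respect to $P$ is the Lyapunov operator of the closed loop, which is
invertible. Analyticity follows from the implicit function theorem.
\end{proof}

For $M=\nabla^2f(z)$ we denote these matrices by $P_z,\Theta_z,\cR_z,N_z$. Under (H1)--(H2) they are
bounded $C^2$ functions of $z$.

We next introduce stationary solutions of \eqref{state}. We may take $W$ to be the canonical
two-sided Brownian motion, with shifts $\vartheta_t$. Let $\mathscr G_t$ be generated by its increments
up to time $t$. A random vector $Z\in L^2(\mathscr G_0)$ is identified with (a progressive version of)
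the process $Z(t)=Z\circ\vartheta_t$, which we call {\it stationary}. Let $\sZ(b,\sigma)$ be the set of
stationary pairs $Z=(X,u)$ that satisfy \eqref{state} on the whole line, and let
\[
\sZ_0(s)=\{Z\in\sZ(0,s):\E Z=0\},\qquad s\in\R^n .
\]
Taking expectations in \eqref{state}, we see that
\begin{equation}\label{split}
Z\in\sZ(b,\sigma)\iff z=\E Z\ \text{ satisfies }\ \bA z+b=0\ \text{ and }\ Z-z\in\sZ_0(\bC z+\sigma).
\end{equation}

\begin{lemma}\label{lem:stat}
Let $\Theta$ be a stabilizer.

{\rm(i)} For each $w\in L^2(\mathscr G_0;\R^m)$ there is exactly one $(X,u)\in\sZ(b,\sigma)$ with
$u-\Theta X=w$. It is a bounded linear function of $(w,b,\sigma)$. If $b=0$, it has mean zero if and
only if $\E w=0$. If $Bw+b$ and $Dw+\sigma$ take values in a subspace invariant under $\cA$ and $\cC$,
then so does $X$.

{\rm(ii)} For each stationary $\rho$ the equation
\begin{equation}\label{bsde}
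dY=-(\cA^\top Y+\cC^\top\eta+\rho)dt+\eta\,dW
\end{equation}
has a stationary solution $(Y,\eta)$.
\end{lemma}

\begin{proof}
(i) With $u=\Theta X+w$, It\^o's formula and \eqref{lyap} give
\[
\tfrac d{dt}\E\la\Sigma X,X\ra\le-\E|X|^2+K\big(\E|w|^2+|b|^2+|\sigma|^2\big),
\]
and the difference of two solutions decays exponentially in $L^2$. So the solutions that start from
$0$ at time $t_0$ converge as $t_0\to-\infty$. The limit is the only solution bounded in $L^2$ on $\R$,
hence it is stationary. The remaining claims follow from the construction and from
$\cA\,\E X+B\,\E w+b=0$.

(ii) Put $y=\Sigma^{-1}Y$. For any square-integrable adapted $\rho$, a solution of \eqref{bsde}
satisfies
\begin{equation}\label{back}
\begin{aligned}
\tfrac d{dt}\E\la\Sigma^{-1}Y,Y\ra
&=\E\big[2|y|^2+|\Sigma^{-1/2}\eta-\Sigma^{1/2}\cC y|^2-2\la y,\rho\ra\big]\\
&\ge c\,\E\big(|Y|^2+|\eta|^2\big)-K\E|\rho|^2 .
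\end{aligned}
\end{equation}
So the solutions with $Y(t_1)=0$ converge on bounded intervals as $t_1\to\infty$, and the limit is the
only solution with $Y$ bounded in $L^2$. By uniqueness $Y$ is stationary. Also,
$t\mapsto\eta(t)\circ\vartheta_{-t}$ agrees almost everywhere with each of its translates, so it is
almost everywhere constant.
\end{proof}

\section{The Turnpike and the Static Optimization Problem}\label{sec:static}

In this section and the next, (H1)--(H2) are in force. Define the {\it noise premium} $\Gamma$ and the
{\it effective cost} $\Phi_\sigma$ by
\[
\Gamma(z,s)=\min_{Z\in\sZ_0(s)}\E f(z+Z)-f(z),\qquad
\Phi_\sigma(z)=f(z)+\Gamma(z,\bC z+\sigma).
\]
By Lemma \ref{lem:stat}(i), we are minimizing a continuous strongly convex function of a centered
$w$, so the minimum is attained. Jensen's inequality and the choice $w=0$ give
\begin{equation}\label{bounded}
0\le\Gamma(z,s)\le K|s|^2\qquad\text{for all }z,s .
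\end{equation}
In the definition of $\Phi_\sigma$, the pair $Z$ is an affine function of $(z,w)$, and
$\E|z+Z|^2=|z|^2+\E|Z|^2$. Thus $\E f(z+Z)-\frac\alpha2|z|^2$ is convex in $(z,w)$, while
$\E f(z+Z)-K|z|^2$ is concave in $z$. It follows that $\Phi_\sigma$ is strongly convex and semiconcave,
and in particular $C^1$.

\begin{tagged}{Problem (O).}
Minimize $\Phi_\sigma(z)+\la\ell,z\ra$ subject to $\bA z+b=0$.
\end{tagged}

This problem has a unique solution $z^*=(x^*,u^*)$ and, since $\rank\bA=n$, a unique multiplier
$\lambda^*$ with $\nabla\Phi_\sigma(z^*)+\ell+\bA^\top\lambda^*=0$. Let $V^*$ be its value.

Problem (SLC)$_T$ is strongly convex too. Let $V_T(x)$ be its value and
$\bar Z_T=(\bar X_T,\bar u_T)$ its optimal pair. By the first-order condition (see \cite{YZ}),
$\bar Z_T$ and an adjoint pair $(\bar Y_T,\bar\eta_T)$ with $\bar Y_T(T)=0$ satisfy
\begin{equation}\label{opt}
\left\{\begin{aligned}
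&dY=-\big[A^\top Y+C^\top\eta+f_x(Z)+q\big]dt+\eta\,dW,\\
&B^\top Y+D^\top\eta+f_u(Z)+r=0 .
\end{aligned}\right.
\end{equation}
The next result shows that Problem (O) gives the turnpike. It only prepares the ground, and its method
is familiar: a comparison with a stationary process, as in \cite{SY-MF,SBFG}, and a duality estimate in
the spirit of \cite{PZ}. The control is estimated on unit intervals, which is enough to identify $u^*$.

\begin{proposition}\label{prop:turnpike}
There are $K,\mu>0$, independent of $T$, such that for $0\le t\le T-1$,
\[
|\E\bar X_T(t)-x^*|+|\E\bar Y_T(t)-\lambda^*|+\int_t^{t+1}|\E\bar u_T(t')-u^*|dt'
\le K\big[e^{-\mu t}+e^{-\mu(T-t)}\big].
\]
Moreover, $V_T(x)/T\to V^*$ as $T\to\infty$.
\end{proposition}

\begin{proof}
Let $Z^*=(X^*,U^*)$ minimize $\E[f(Z)+\la\ell,Z\ra]$ over $\sZ(b,\sigma)$. By \eqref{split}, the
minimum is $V^*$ and $\E Z^*=z^*$. Fix a stabilizer $\Theta$, and let $(Y^*,\eta^*)$ be the stationary
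solution of \eqref{bsde} with $\rho=(I_n,\Theta^\top)(\nabla f(Z^*)+\ell)$. For
$Z=(X,\Theta X+w)\in\sZ(0,0)$, the optimality of $Z^*$ and It\^o's formula for the constant
$\E\la Y^*,X\ra$ give
\[
0=\E\la\nabla f(Z^*)+\ell,Z\ra=\E\la B^\top Y^*+D^\top\eta^*+f_u(Z^*)+r,\,w\ra .
\]
Since $w$ is arbitrary, $(Z^*,Y^*,\eta^*)$ satisfies \eqref{opt}.

Now let $z$ be arbitrary and $Z=(X,u)\in z+\sZ_0(\bC z+\sigma)\subset\sZ(-\bA z,\sigma)$. It\^o's formula
for the constant $\E\la Y^*,X-X^*\ra$ gives
$\E\la\nabla f(Z^*)+\ell,Z-Z^*\ra=-\la\E Y^*,\bA z+b\ra$. By convexity,
\[
\Phi_\sigma(z)+\la\ell,z\ra+\la\E Y^*,\bA z+b\ra\ge V^* ,
\]
with equality at $z^*$. Therefore $\E Y^*=\lambda^*$.

Put $\hat Z=(\hat X,\hat u)=\bar Z_T-Z^*$ and $\hat Y=\bar Y_T-Y^*$. From \eqref{state} and
\eqref{opt},
\[
\tfrac d{dt}\E\la\hat Y,\hat X\ra=-\E\la\nabla f(\bar Z_T)-\nabla f(Z^*),\hat Z\ra
\le-\alpha\E|\hat Z|^2,\qquad \tfrac d{dt}\E|\hat X|^2\le K\E|\hat Z|^2 .
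\]
Moreover, $\hat Y$ solves \eqref{bsde} with $|\rho|\le K|\hat Z|$, so \eqref{back} applies. For a large
constant $K_0$, the function
\[
L(t)=K_0\,\E\la\hat Y,\hat X\ra+\E|\hat X|^2-\E\la\Sigma^{-1}\hat Y,\hat Y\ra
\]
therefore satisfies $L'\le-c\,\E(|\hat Z|^2+|\hat Y|^2)\le-2\mu|L|$ for some $\mu>0$. By Young's
inequality, $L(0)\le K\E|x-X^*|^2$ and $L(T)\ge-K\E|Y^*|^2$. Hence
$-Ke^{-2\mu(T-t)}\le L(t)\le Ke^{-2\mu t}$, and
\begin{equation}\label{integral}
\int_{t_1}^{t_2}\E\big(|\hat Z|^2+|\hat Y|^2\big)dt\le K\big[e^{-2\mu t_1}+e^{-2\mu(T-t_2)}\big],
\qquad 0\le t_1\le t_2\le T .
\end{equation}
This gives the estimate for the control. The pointwise estimates follow from \eqref{integral} on
integrating the inequality for $\E|\hat X|^2$ over $[(t-1)^+,t]$ and \eqref{back} over $[t,t+1]$.
Finally, \eqref{integral} on $[0,T]$ and (H2) give $|V_T(x)-TV^*|\le K(1+\sqrt T)$.
\end{proof}

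Each value of $\Gamma$ is the value of an ergodic control problem, so Problem (O) is static only in
form. Our question is when Problem (O)$_\psi$ can replace it.

\begin{definition}\label{def:exact}
A {\it penalty} is a continuous function $\psi:\R^n\to\R$. It may depend on $f,A,B,C,D$. We say that
$\psi$ {\it reproduces}

(a) {\it the turnpike} if, for all $(b,\sigma,\ell)$, the point $z^*$ solves Problem (O)$_\psi$;

(b) {\it the turnpike and the multiplier} if, for all $(b,\sigma,\ell)$, the point $z^*$ minimizes the
Lagrangian $f(z)+\la\ell,z\ra+\psi(\bC z+\sigma)+\la\lambda^*,\bA z+b\ra$ over $\R^{n+m}$;

(c) {\it the value} if, for all $(b,\sigma,\ell)$, the infimum in Problem (O)$_\psi$ equals $V^*$.
\end{definition}

\begin{lemma}\label{lem:fe}
In case {\rm(c)}, $\Gamma(z,s)=\psi(s)$ for all $z,s$. In cases {\rm(a)} and {\rm(b)},
\begin{equation}\label{fe}
\Gamma(z+k,s+\bC k)-\Gamma(z,s)=\psi(s+\bC k)-\psi(s)\qquad\text{for all }z,s\text{ and }k\in\dK,
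\end{equation}
with $\dK=\ker\bA$ in case {\rm(a)} and $\dK=\R^{n+m}$ in case {\rm(b)}.
\end{lemma}

\begin{proof}
Fix $\sigma$ and put $F(z)=f(z)+\psi(\bC z+\sigma)$. Given $z$, choose $b=-\bA z$ and
$\ell=-\nabla\Phi_\sigma(z)$. Then $z^*=z$ and $\lambda^*=0$.

In cases (a) and (b) we obtain $F(z+k)-F(z)\ge\la\nabla\Phi_\sigma(z),k\ra$ for all $z$ and $k\in\dK$.
Summing over fine partitions of a segment gives $F(z+k)-F(z)\ge\Phi_\sigma(z+k)-\Phi_\sigma(z)$.
Reversing the segment gives equality. Taking $\sigma=s-\bC z$ yields \eqref{fe}.

In case (c) we obtain $F(z)\ge\Phi_\sigma(z)$ for all $z$. For the above choice of $(b,\ell)$, a
minimizing sequence of Problem (O)$_\psi$ is therefore minimizing for Problem (O), so it converges to
$z$. By continuity, $F(z)=\Phi_\sigma(z)$.
\end{proof}

We need two formulas for $\Gamma$. Let $P,\Theta,\cR$ belong to $M\in\dS^{n+m}_+$, and let
$Z=(X,u)\in\sZ_0(s)$. It\^o's formula for the constant $\E\la PX,X\ra$ gives
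$\E\la\cH(P)Z,Z\ra+\la Ps,s\ra=0$. By \eqref{are},
\begin{equation}\label{square}
\E\la MZ,Z\ra=\la Ps,s\ra+\E\la\cR w,w\ra,\qquad w=u-\Theta X .
\end{equation}
So if $f=f_0+\varphi$, where $f_0$ is a quadratic polynomial with Hessian $M$, then
\begin{equation}\label{rotate}
\Gamma(z,s)-\tfrac12\la Ps,s\ra
=\min_{Z\in\sZ_0(s)}\E\big[\tfrac12\la\cR w,w\ra+\varphi(z+Z)-\varphi(z)\big].
\end{equation}

\begin{lemma}\label{lem:small}
If $z_\varepsilon\to z$ as $\varepsilon\downarrow0$, then
$\varepsilon^{-2}\Gamma(z_\varepsilon,\varepsilon s)\to\frac12\la P_zs,s\ra$.
\end{lemma}

\begin{proof}
Put $M=\nabla^2f(z)$ and
$f^\varepsilon(y)=\varepsilon^{-2}[f(z_\varepsilon+\varepsilon y)-f(z_\varepsilon)
-\varepsilon\la\nabla f(z_\varepsilon),y\ra]$. The quantity in question is the minimum of
$\E f^\varepsilon(Z)$ over $\sZ_0(s)$. Let $Z^0$ minimize \eqref{square}, so that
$\E\la MZ^0,Z^0\ra=\la P_zs,s\ra$ and $\E\la MZ^0,Z-Z^0\ra=0$ on $\sZ_0(s)$. By strong convexity,
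\begin{align*}
\E f^\varepsilon(Z)-\E f^\varepsilon(Z^0)
&\ge\E\la\nabla f^\varepsilon(Z^0)-MZ^0,Z-Z^0\ra+\tfrac\alpha2\E|Z-Z^0|^2\\
&\ge-\tfrac1{2\alpha}\E|\nabla f^\varepsilon(Z^0)-MZ^0|^2 .
\end{align*}
By dominated convergence, the last term tends to $0$ and
$\E f^\varepsilon(Z^0)\to\frac12\la P_zs,s\ra$.
\end{proof}

\section{Constant Directions of the Riccati Solution}\label{sec:liouville}

In this section $f_0$ is the second-order Taylor polynomial of $f$ at $0$, and $\varphi=f-f_0$. We put
\begin{gather*}
\cA=A+B\Theta_0,\qquad \cC=C+D\Theta_0,\qquad
g(z)=\varphi(z)+\tfrac12\la\cR_0N_0z,N_0z\ra,\\
\Delta(z)=P_z-P_0,\qquad \dV=\{s\in\R^n:\Delta(z)s=0\text{ for all }z\}.
\end{gather*}
By \eqref{are}, $\nabla^2g=\nabla^2f+\cH(P_0)$. If $\range\bC\subset\dV$, then
$\bC^\top\Delta(z)\bC=0$, and the ARE at $z$ becomes
\begin{equation}\label{pde}
\nabla^2g(z)+\bJ^\top\Delta(z)\bA+\bA^\top\Delta(z)\bJ=N_z^\top\cR_zN_z .
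\end{equation}

\begin{lemma}\label{lem:plane}
Let $\range\bC\subset\dV$, $s\in\dV$ and $\theta\in\R$. Then the complex vector field
\[
\zeta(z)=\begin{pmatrix}I_n\\ \Theta_z\end{pmatrix}(i\theta I_n-A-B\Theta_z)^{-1}s
\]
is constant, and $\varphi$ is constant in the directions $\operatorname{Re}\zeta$ and
$\operatorname{Im}\zeta$.
\end{lemma}

\begin{proof}
We extend derivatives to complex directions by complex multilinearity. The field $\zeta$ is $C^2$. It is
bounded because the matrices $A+B\Theta_z$ lie in a compact set of Hurwitz matrices. Define
\[
\dT=\{\tau\in\dC^{n+m}:i\theta\bJ\tau-\bA\tau\in\dC s\},\qquad
\dT_0=\{\tau\in\dC^{n+m}:i\theta\bJ\tau=\bA\tau\}.
\]
Since $i\theta\bJ\zeta-\bA\zeta=s$, the field $\zeta$ takes values in $\dT$, and its derivatives take
values in $\dT_0\subset\dT$. For $\tau\in\dT$ we have $\Delta(z)\bA\tau=i\theta\Delta(z)\bJ\tau$. So the
two terms with $\Delta$ in \eqref{pde} cancel on pairs $(\bar\tau,\tau')$, and
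\begin{equation}\label{levi}
\nabla^2g(z)[\bar\tau,\tau']=(N_z\bar\tau)^\top\cR_zN_z\tau',\qquad \tau,\tau'\in\dT .
\end{equation}
This Hermitian form has $\zeta(z)$ in its kernel. It is positive definite on $\dT_0$, because $i\theta$
is not an eigenvalue of $A+B\Theta_z$.

Differentiating $\nabla^2g[\bar\tau,\zeta]=0$ with $\tau$ fixed gives
\begin{equation}\label{third}
\nabla^3g[y,\bar\tau,\zeta]+\nabla^2g[\bar\tau,\partial_y\zeta]=0,\qquad
y\in\dC^{n+m},\ \tau\in\dT .
\end{equation}
At a given point take $\tau=\zeta$. The second term vanishes, so
\begin{equation}\label{third0}
\nabla^3g[y,\bar\zeta,\zeta]=0,\qquad y\in\dC^{n+m}.
\end{equation}
Next take $y=\bar\zeta$ and $\tau=\partial_{\bar\zeta}\zeta\in\dT_0$ in \eqref{third}. The first term
vanishes by \eqref{third0}, and definiteness on $\dT_0$ yields
\begin{equation}\label{holo}
\partial_{\bar\zeta}\zeta=0 .
\end{equation}
Finally, let $y$ be real. Differentiate \eqref{third0} in the direction $y$, and use \eqref{third} with
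$\tau=\partial_y\zeta$ together with its conjugate. This gives
\begin{equation}\label{fourth}
\nabla^4g[y,y,\bar\zeta,\zeta]=2\nabla^2g\big[\overline{\partial_y\zeta},\partial_y\zeta\big]\ge0 .
\end{equation}

Write $\zeta=a_1+ia_2$. The imaginary part of \eqref{holo} says that the real fields $a_1,a_2$ commute,
and the real part says that $\partial_{a_1}a_1+\partial_{a_2}a_2=0$. Both fields are bounded, hence
complete. So for each $z$ there is a map $\gamma:\R^2\to\R^{n+m}$ with $\gamma(0)=z$ and
$\partial_j\gamma=a_j(\gamma)$, and this map is harmonic. Its derivatives are bounded, so they are
constant. Thus $\gamma(t)=z+t_1a_1(z)+t_2a_2(z)$, and $\zeta$ is constant along $\gamma$.

The Laplacian of $t\mapsto\nabla^2g(\gamma(t))[y,y]$ is therefore the left side of \eqref{fourth}. This
function is bounded and subharmonic on $\R^2$, so it is constant. Then \eqref{fourth} gives
$\partial_y\zeta(z)=0$. As $z$ and $y$ are arbitrary, $\zeta$ is constant and
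$\partial_{a_j}\nabla^2g=0$. Hence $\partial_{a_j}\varphi$ is affine. It vanishes to first order at $0$,
so it is zero.
\end{proof}

\begin{proposition}\label{prop:V}
Let $\range\bC\subset\dV$. Then $\cA\dV=\dV$, and for all $z$, $s$ and $x\in\dV$,
\begin{gather}
\varphi\big(z+(x,\Theta_0x)\big)=\varphi(z),\label{inv1}\\
\Gamma(z,s+x)-\tfrac12\la P_0(s+x),s+x\ra=\Gamma(z,s)-\tfrac12\la P_0s,s\ra .\label{inv2}
\end{gather}
\end{proposition}

\begin{proof}
Let $\dV'$ be the smallest $\cA$-invariant subspace containing $\dV$. A real vector that annihilates
$(i\theta I_n-\cA)^{-1}s$ for all real $\theta$ annihilates every $\cA^js$. So $\dV'$ lies in the span of
the real and imaginary parts of these vectors, for $s\in\dV$. By Lemma \ref{lem:plane}, \eqref{inv1}
holds for $x\in\dV'$.

The space $\dV'$ contains $\range\bC$, so it is also invariant under $\cC$. Take two pairs with the same
$w=u-\Theta_0X$, one in $\sZ_0(s)$ and one in $\sZ_0(s+x)$, where $x\in\dV'$. By Lemma
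\ref{lem:stat}(i) they differ by $(X',\Theta_0X')$ with $X'\in\dV'$. So \eqref{rotate} and \eqref{inv1}
give \eqref{inv2} for $x\in\dV'$. By Lemma \ref{lem:small},
$\la\Delta(z)(s+x),s+x\ra=\la\Delta(z)s,s\ra$ for all $s$, whence $\Delta(z)x=0$. Thus $\dV'=\dV$, and
$\cA\dV=\dV$ because $\cA$ is invertible.
\end{proof}

\begin{corollary}\label{cor:K}
Suppose that \eqref{fe} holds for a subspace $\dK$. Then $\bC\dK\subset\dV$. If moreover
$\bC\dK=\range\bC$, then $P_{z+k}=P_z$ for all $z$ and all $k\in\dK$.
\end{corollary}

\begin{proof}
The left side of \eqref{fe} does not depend on $z$. Replace $(k,s)$ by $(\varepsilon k,\varepsilon s)$
and apply Lemma \ref{lem:small} at $z$ and at $0$. We get
$\la\Delta(z)(s+\bC k),s+\bC k\ra=\la\Delta(z)s,s\ra$ for all $s$, so $\bC k\in\dV$.

If $\bC\dK=\range\bC$, Proposition \ref{prop:V} applies. By \eqref{fe} and \eqref{inv2}, the difference
$d=\Gamma(z+k,s)-\Gamma(z,s)$ does not depend on $z$. Then $\Gamma(z+jk,s)=\Gamma(z,s)+jd$ for all
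integers $j$, and \eqref{bounded} forces $d=0$. Lemma \ref{lem:small} now gives $P_{z+k}=P_z$.
\end{proof}

\section{The Rigidity Theorems}\label{sec:main}

In the following statements, $f_0$ stands for a quadratic polynomial with Hessian $M\in\dS^{n+m}_+$, and
$P,\Theta,\cR$ are the matrices attached to $M$ by Lemma \ref{lem:are}. The first theorem holds for every
stabilizable system.

\begin{theorem}\label{thm:full}
Let {\rm(H1)--(H2)} hold. The following are equivalent:

{\rm(i)} Some penalty reproduces the turnpike and the multiplier.

{\rm(ii)} Some penalty reproduces the value.

{\rm(iii)} The matrix $P_z$ does not depend on $z$.

{\rm(iv)} $f(x,u)=f_0(x,u)+h(u-\Theta x)$ for some $f_0$ and some $h:\R^m\to\R$.

\noindent
In this case $\psi(s)=\frac12\la Ps,s\ra$ reproduces the turnpike, the multiplier and the value.
\end{theorem}

The second theorem concerns the pair $(x^*,u^*)$ alone. It uses one more hypothesis.

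\begin{tagged}{(H3)}
$\rank\begin{pmatrix}A&B\\C&D\end{pmatrix}=n+\rank(C,D)$.
\end{tagged}

Since $\rank\bA=n$, this says that $\bC(\ker\bA)=\range\bC$. It holds when the noise is additive, and
when $C=0$ and $A$ is invertible. If $\rank(C,D)\le m$, it holds for almost every $(A,B)$.

\begin{theorem}\label{thm:loc}
Let {\rm(H1)--(H3)} hold. Some penalty reproduces the turnpike if and only if there are $f_0$,
subspaces $\dU\subset\R^m$ and $\dV\subset\R^n$, and functions $h:\dU\to\R$ and $\kappa:\R^n\to\R$ such
that
\begin{equation}\label{class}
\left\{\begin{aligned}
&f(x,u)=f_0(x,u)+h\big(\pi(u-\Theta x)\big)+\kappa(Ax+Bu),\\
&(A+B\Theta)\dV+B\dU+\range(C,D)\subset\dV,\\
&\kappa(v+v')=\kappa(v)\quad\text{for all }v\in\R^n,\ v'\in\dV,
\end{aligned}\right.
\end{equation}
where $\pi$ is the $\cR$-orthogonal projection onto $\dU$. In this case $\psi(s)=\frac12\la Ps,s\ra$
reproduces the turnpike.
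\end{theorem}

The third theorem needs no rank condition.

\begin{theorem}\label{thm:ae}
Let $(A,B)$ be stabilizable, and let $f$ satisfy {\rm(H2)} and not be a quadratic polynomial. Let
$\mathscr O$ be the nonempty open set of $(C,D)$ for which {\rm(H1)} holds. The $(C,D)\in\mathscr O$ for
which some penalty reproduces the turnpike lie in a proper real analytic subset of $\mathscr O$, of
Lebesgue measure zero.
\end{theorem}

For additive noise, Problem (O)$_\psi$ has the same solution as the deterministic static problem. So
Theorem \ref{thm:loc} describes all costs satisfying (H2) whose turnpike is certainty equivalent. With
one input the answer is especially short.

\begin{corollary}\label{cor:ce}
Let $C=0$, $D=0$ and $m=1$, let $(A,B)$ be controllable, and let {\rm(H2)} hold. The turnpike
$(x^*,u^*)$ is independent of $\sigma$ for all $b,q,r$ if and only if
\[
f=f_0+h(u-\Theta x)\qquad\text{or}\qquad f=f_0+\kappa(Ax+Bu).
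\]
\end{corollary}

\begin{proof}
Since $\Phi_0=f$, the condition says that $\psi=0$ reproduces the turnpike. In \eqref{class}, either
$\dU=\R$, in which case controllability forces $\dV=\R^n$, or $\dU=\{0\}$, in which case $\dV=\{0\}$ is
allowed.
\end{proof}

We begin the proofs with sufficiency, for which (H3) is not needed.

\begin{lemma}\label{lem:suff}
Let {\rm(H1)--(H2)} and \eqref{class} hold. Then $\Gamma(z,s)-\frac12\la Ps,s\ra$ depends only on $\bA z$
and on $s$ modulo $\dV$. It is zero if $\kappa=0$.
\end{lemma}

\begin{proof}
Let $N=(-\Theta,I_m)$. Since $A+B\Theta$ is invertible, $N$ maps $\ker\bA$ isomorphically onto $\R^m$. By
\eqref{are}, on $\ker\bA$ the convex function $f(k)+\frac12\la P\bC k,\bC k\ra$ differs from
$\frac12\la\cR Nk,Nk\ra+h(\pi Nk)$ by an affine function. So
$\tilde h(p)=\frac12\la\cR p,p\ra+h(p)$ is convex on $\dU$.

In \eqref{rotate} write $w=w_1+w_2$ with $w_2=\pi w$, and put $p=\pi Nz$. Since $\E w_2=0$, the quantity
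to be minimized is
\[
\E\big[\tilde h(p+w_2)-\tilde h(p)\big]
+\E\big[\tfrac12\la\cR w_1,w_1\ra+\kappa(\bA z+\bA Z)-\kappa(\bA z)\big].
\]
By Lemma \ref{lem:stat}(i) and the second line of \eqref{class}, a change of $w_2$, or a shift of $s$ by
an element of $\dV$, changes $X$ and $\bA Z=(A+B\Theta)X+Bw$ only by elements of $\dV$. It therefore
leaves the second expectation unchanged. By Jensen's inequality the first expectation has minimum $0$,
attained at $w_2=0$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
If (i) holds, Lemma \ref{lem:fe} and Corollary \ref{cor:K} with $\dK=\R^{n+m}$ give (iii). If (ii) holds,
Lemmas \ref{lem:fe} and \ref{lem:small} give (iii). If (iii) holds, then $\dV=\R^n$ in Section
\ref{sec:liouville}. By \eqref{inv1}, $\varphi(x,u)=\varphi(0,u-\Theta_0x)$, which is (iv). If (iv)
holds, apply Lemma \ref{lem:suff} with $\dU=\R^m$, $\dV=\R^n$ and $\kappa=0$. It gives
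$\Gamma(z,s)=\frac12\la Ps,s\ra$, so Problems (O) and (O)$_\psi$ have the same objective on
$\R^{n+m}$. This implies (i), (ii) and the last assertion.
\end{proof}

The next proof uses the Choquet--Deny theorem \cite{CD}: if $F$ is a bounded continuous function on
$\R^m$, and $S$ is a random vector with $F(\xi)=\E F(\xi+S)$ for all $\xi$, then every point in the
support of the law of $S$ is a period of $F$.

\begin{proof}[Proof of Theorem \ref{thm:loc}]
Suppose that \eqref{class} holds. On the set $\bA z+b=0$, both $\bA z$ and the class of $\bC z+\sigma$
modulo $\dV$ are constant. By Lemma \ref{lem:suff}, the objectives of Problems (O) and (O)$_\psi$, with
$\psi(s)=\frac12\la Ps,s\ra$, differ by a constant on this set. This proves sufficiency.

Conversely, suppose that some penalty reproduces the turnpike, and use the notation of Section
\ref{sec:liouville}. By Lemma \ref{lem:fe}, (H3) and Corollary \ref{cor:K}, we have
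$\range\bC\subset\dV$, and $\Delta(z)$ depends only on $\bA z$. In particular \eqref{pde} and Proposition
\ref{prop:V} are available.

\medskip
{\it Step 1: a linear equation.}
We use the linear coordinates
\[
w=u-\Theta_0x,\qquad v=Ax+Bu,\qquad\text{so that}\quad x=\cA^{-1}(v-Bw),
\]
and write $g(w,v)$, $\varphi(w,v)$ and $\Delta(v)$. On $\ker\bA=\{v=0\}$ the form $\cH(P_0)$ is
nonnegative, so $g_{ww}\ge cI_m$. Put
\[
\Omega(v)=(\cA^{-1}B)^\top\Delta(v),\qquad
\dU=\{p\in\R^m:\Omega(v)^\top p=0\text{ for all }v\}.
\]
The function $\Omega$ is bounded and $C^2$, it vanishes at $0$, and its columns lie in $\dU^\perp$. We have
$p\in\dU$ if and only if $\cA^{-1}Bp\in\dV$. Hence $B\dU\subset\cA\dV=\dV$, and the second line of
\eqref{class} holds.

In these coordinates the left side of \eqref{pde} is
\[
\begin{pmatrix}g_{ww}&g_{wv}-\Omega\\ (g_{wv}-\Omega)^\top&
g_{vv}+\Delta\cA^{-1}+(\Delta\cA^{-1})^\top\end{pmatrix}.
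\]
It has rank $m$, so the Schur complement of $g_{ww}$ vanishes. Define
$g^*(\xi,v)=\max_w[\la\xi,w\ra-g(w,v)]$. The map $(w,v)\mapsto(g_w,v)$ is a $C^3$ diffeomorphism of
$\R^{m+n}$, and $\nabla g^*=(w,-g_v)$. So $g^*$ is $C^4$, and
\[
g^*_{\xi\xi}=g_{ww}^{-1},\qquad g^*_{\xi v}=-g_{ww}^{-1}g_{wv},\qquad
g^*_{vv}=g_{wv}^\top g_{ww}^{-1}g_{wv}-g_{vv}.
\]
The vanishing of the Schur complement becomes
\begin{equation}\label{linear}
\nabla^2g^*(\xi,v)\big[(\Omega(v)e,e),(\Omega(v)e,e)\big]=2\la\Delta(v)\cA^{-1}e,e\ra,
\qquad e\in\R^n .
\end{equation}
Neither the coefficients nor the right side depend on $\xi$. So the entries of $g^*_\xi$, and those of the
bounded matrix $\Xi=g^*_{\xi\xi}$, satisfy \eqref{linear} with right side $0$.

\medskip
{\it Step 2: $\Xi$ is independent of $v$ and constant along $\dU^\perp$.}
Fix $v,e\in\R^n$, and put
\[
a(y)=\Omega(v+ye)e\quad(y\in\R),\qquad S(t)=\int_0^ta(W)\,dW .
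\]
By Step 1 and It\^o's formula, $\Xi(\xi+S(t),v+W(t)e)$ is a bounded martingale. Thus, for every almost
surely finite stopping time $\tau$,
\begin{equation}\label{mean}
\Xi(\xi,v)=\E\,\Xi\big(\xi+S(\tau),v+W(\tau)e\big).
\end{equation}
Given $t_0>0$, let $\tau$ be the first zero of $W$ after $t_0$. It\^o's formula for a primitive of $a$
gives $S(\tau)=-\frac12\int_0^\tau a'(W)\,dt$. For each $\delta>0$, there is positive probability that
$\tau\le t_0+\delta$ and $|W|\le\delta$ on $[0,\tau]$. So $-\frac{t_0}2a'(0)$ is in the support of the law
of $S(\tau)$. By the Choquet--Deny theorem, and since $t_0$ is arbitrary, $\Xi(\cdot,v)$ is constant in
the direction $a'(0)=(\partial_e\Omega)(v)e$.

Now take for $\tau$ the hitting time of $1$. Then \eqref{mean} reads
\begin{equation}\label{move}
\Xi(\xi,v)=\E\,\Xi(\xi+S(\tau),v+e).
\end{equation}
So every period of $\Xi(\cdot,v+e)$ is a period of $\Xi(\cdot,v)$. As $v$ and $e$ are arbitrary, all the
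functions $\Xi(\cdot,v)$ have the same periods. They are therefore constant along the span of all the
vectors $(\partial_e\Omega)(v)e$.

This span contains $\dU^\perp$. Indeed, let $p$ be orthogonal to it, and put $G(v)=\Omega(v)^\top p$. Then
$\la G(v+ye),e\ra$ is independent of $y$, so $\la G(v')-G(v),v'-v\ra=0$ for all $v,v'$. Since $G(0)=0$, we
get $\la G(v),v\ra=0$, and then $\la G(v),v'\ra=-\la G(v'),v\ra$. The right side is bounded in $v'$, so
$G(v)=0$. This means that $p\in\dU$.

Finally, $S(\tau)\in\dU^\perp$, so \eqref{move} gives $\Xi(\xi,v)=\Xi(\xi,v+e)$.

\medskip
{\it Step 3: the form of $f$.}
By Step 2, $g^*_{\xi v}$ does not depend on $\xi$. In the homogeneous equation \eqref{linear} for
$g^*_\xi$, every term that contains $\Omega(v)e$ involves a derivative of $\Xi$ in $v$ or along
$\dU^\perp$, so it vanishes. What remains is $\partial_e^2g^*_\xi=0$ for all $e$. Hence $g^*_{\xi v}$ is
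constant. It is zero at the origin, because $g=\frac12\la\cR_0w,w\ra+\varphi$ and $\varphi$ vanishes there
to second order. So $g_{wv}=0$, and
\[
\varphi(w,v)=\varphi(w,0)+\varphi(0,v).
\]
Let $p\in\dU^\perp$. By the symmetry of third derivatives, the $\xi$-derivative of $\Xi p$ is
$\partial_p\Xi=0$. So $\Xi p=\cR_0^{-1}p$ everywhere, that is, $\varphi_{ww}\cR_0^{-1}p=0$. The derivative
of $\varphi(\cdot,0)$ in the direction $\cR_0^{-1}p$ is thus constant, and it vanishes at $0$. Since
$\cR_0^{-1}\dU^\perp=\ker\pi$, we have $\varphi(w,0)=h(\pi w)$ for a function $h$ on $\dU$.

Put $\kappa(v)=\varphi(0,v)$. The vector $(x,\Theta_0x)$ has coordinates $(w,v)=(0,\cA x)$. By
\eqref{inv1}, $\kappa$ is constant along $\cA\dV=\dV$. This proves \eqref{class}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
By the Lyapunov criterion, $\mathscr O$ is open and star-shaped about $0$, hence connected. Let
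$M_1\ne M_2$ be two values of $\nabla^2f$. If some penalty reproduces the turnpike, then Lemma
\ref{lem:fe} and the first part of Corollary \ref{cor:K} give
\begin{equation}\label{analytic}
(P[M_1]-P[M_2])\,\bC k=0\qquad\text{for all }k\in\ker\bA .
\end{equation}
The left side is real analytic in $\bC\in\mathscr O$. So it is enough to show that \eqref{analytic} cannot
hold on all of $\mathscr O$. Suppose that it does. Write $\cH^0$ and $\Pi[M]$ for $\cH$ and $P[M]$ in the
case $\bC=0$. We claim that
\begin{equation}\label{rankone}
\Pi[M_1+yy^\top]=\Pi[M_2+yy^\top]\qquad\text{for all }y\in\R^{n+m}.
\end{equation}

By continuity we may assume that $y$ is not orthogonal to $\ker\bA$. Put $\Pi_j=\Pi[M_j+yy^\top]$. Take
any $\gamma\in\R^n$ with $\la\Pi_1\gamma,\gamma\ra=1$, and let $\bC=\gamma y^\top$. Then
\[
\cH(P)=\cH^0(P)+\la P\gamma,\gamma\ra\,yy^\top .
\]
So $\Pi_1$ solves the ARE for $(M_1,\bC)$. By Lemma \ref{lem:are}, $\bC\in\mathscr O$ and $P[M_1]=\Pi_1$.
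By \eqref{analytic}, $P[M_2]\gamma=\Pi_1\gamma$. In particular $\la P[M_2]\gamma,\gamma\ra=1$, so
uniqueness gives $P[M_2]=\Pi_2$. Hence $\Pi_2\gamma=\Pi_1\gamma$ for all such $\gamma$, which proves
\eqref{rankone}.

Let $\Pi$ be the common value at $y=0$, and write $M_j+\cH^0(\Pi)=N_j^\top R_jN_j$ as in \eqref{are}. For
$p\in\R^m$ take $y=N_1^\top p$. Then $N_1^\top R_1N_1+yy^\top$ has rank $m$, so both sides of
\eqref{rankone} equal $\Pi$. Therefore $N_2^\top R_2N_2+yy^\top$ has rank $m$ as well, which forces
$y\in\range N_2^\top$. Comparing the last $m$ components gives $y=N_2^\top p$. Thus
$N_1=N_2=(-\Theta,I_m)$ for some $\Theta$. Put $\cA=A+B\Theta$.

Now take $y=N_1^\top p+\varepsilon\bJ^\top a$ with $0\ne a\in\R^n$, and write the common value in
\eqref{rankone} as $\Pi+E$. Then $E=O(\varepsilon)$. In the coordinates $(x,u-\Theta x)$, the two AREs read
\[
E\cA+\cA^\top E+\varepsilon^2aa^\top
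=(EB+\varepsilon ap^\top)(R_j+pp^\top)^{-1}(B^\top E+\varepsilon pa^\top),\qquad j=1,2 .
\]
Since $\cA$ is Hurwitz, they give $E=O(\varepsilon^2)$. The left side does not depend on $j$, so neither
does the coefficient of $\varepsilon^2aa^\top$ on the right, namely
\[
\la(R_j+pp^\top)^{-1}p,p\ra=\frac{\la R_j^{-1}p,p\ra}{1+\la R_j^{-1}p,p\ra}.
\]
As $p$ is arbitrary, $R_1=R_2$. Hence $M_1=M_2$, a contradiction.
\end{proof}

We close the section with three examples. In each of them, $f$ is understood to satisfy (H2).

\begin{example}
Let $dX=(u+b)dt+(X+\sigma)dW$ in dimension one. This is the system of \cite[Example 3.7]{SWY} with
inhomogeneous terms added. For $f_0=x^2+\frac12u^2$ the ARE is $P+2-P^2=0$, so $P=2$ and $\Theta=-2$. By
Theorem \ref{thm:full}, the penalty $\psi(s)=s^2$ remains correct for
\[
f(x,u)=x^2+\tfrac12u^2+\log\cosh(u+2x).
\]
On the other hand, (H3) holds and $\range\bC=\R$, so $\kappa$ is constant in \eqref{class}. If some penalty
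reproduces the turnpike, then $\nabla^2f$ is constant in a direction $(1,\Theta)$ with $\Theta<0$. For a
separable cost $f_1(x)+f_2(u)$, this forces both terms to be quadratic.
\end{example}

\begin{example}
Consider the double integrator with additive noise, for which $\bA z=(x_2,u)$. By Corollary \ref{cor:ce},
the turnpike of $f=\frac12x_1^2+\kappa(x_2,u)$ does not depend on $\sigma$, whatever the cost $\kappa$ of
velocity and acceleration. Suppose that $\kappa$ is not quadratic. Then $f$ is not of the form
\eqref{form1}. Indeed, its Hessian would be constant along both $\ker\bA$ and the graph of $\Theta$, and
these span $\R^3$. So the deterministic static problem locates the turnpike, but no penalty reproduces
the multiplier as well, and none reproduces the value.
\end{example}

\begin{example}\label{ex:H3}
Hypothesis (H3) cannot simply be deleted from Theorem \ref{thm:loc}. Let $dX=(u+b)dt+(u+\sigma)dW$, which
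has the stabilizer $-1$, and let $f=\frac12x^2+\kappa(u)$ with $\kappa$ not quadratic. Then $\Gamma(z,s)$
does not depend on $x$, and the constraint fixes both $u$ and $u+\sigma$. So $\psi=0$ reproduces the
turnpike. But \eqref{class} would require $\dV=\R$, and then $f$ would be quadratic, as in the first
example.
\end{example}

\section{Concluding Remarks}\label{sec:end}

Under (H1)--(H2), the turnpike always solves a problem in which the drift is the only constraint, as
\cite{SWY} suggests. The diffusion enters through the premium $\Gamma(z,s)$, which equals
$\frac12\la P_zs,s\ra+o(|s|^2)$ and in general depends on the operating point $z$. We have shown that it is
a function of the diffusion alone exactly for the costs \eqref{form1}. Under (H3), we have also found all
costs for which this dependence does not move the turnpike.

One case is not classified. If (H3) fails and only $(x^*,u^*)$ is to be reproduced, Theorem \ref{thm:ae}
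shows that each nonquadratic cost is excluded for almost every $(C,D)$, and Example \ref{ex:H3} shows that
there are exceptions outside \eqref{class}. The difficulty is the term $\bC^\top\Delta(z)\bC$, which may
then remain in \eqref{pde} and prevents the reduction to a single frequency. We also do not know whether
the $C^4$ assumption in Theorem \ref{thm:loc} can be weakened to $C^2$.

\end{document}
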